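# A sharp overhead threshold for scheduling two types of jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n_a$ A-jobs and $n_b$ B-jobs on $p$ unrelated machines. A batch of $x$ consecutive jobs of one type takes $t+kx^2$ time units, where the overhead $t$ and the speed $k$ depend on the machine and the type. Cao and Jin solved this problem in $O(n^2p\log n)$ time, $n=\max(n_a,n_b)$, by proving that the feasible pairs $(a,b)$ form an interval for each fixed $a$. We ask when these pairs form a *convex* lattice set, and find a sharp threshold. If $t\le 2k$ for all machines and both types, they do, and an optimal schedule can be computed in $p\cdot\log^{O(1)}(pnU)$ time, where $U$ is the largest speed or overhead. For every fixed $\rho>2$, convexity can fail under the restriction $t\le\rho k$, and the problem is NP-hard in binary encoding. For arbitrary overheads, our algorithm exceeds the optimum by at most the largest total amount by which one machine's overheads exceed the threshold. For batch times $t+kx^\gamma$ with a fixed integer $\gamma\ge1$, the threshold is $2^\gamma-2$.

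**Keywords:** Machine scheduling · Makespan · High multiplicity · Minkowski sum

## 1 Introduction

We work in the model of Cao and Jin [1]. There are $p$ machines, $n_a$ A-jobs and $n_b$ B-jobs. Each machine processes a sequence of jobs, possibly empty. A *batch* is a maximal run of jobs of one type in this sequence. On machine $v$, an A-batch and a B-batch of length $x\ge1$ take
$$c_v^A(x)=t_v^A+k_v^Ax^\gamma\qquad\text{and}\qquad c_v^B(x)=t_v^B+k_v^Bx^\gamma$$
time units. The *speeds* $k_v^A,k_v^B$ are positive integers and the *overheads* $t_v^A,t_v^B$ are nonnegative integers. The exponent $\gamma\ge1$ is a fixed integer. The main case of [1] is $\gamma=2$, which models overheating, and its linear case is $\gamma=1$.

Let OPT be the minimum makespan, let $n=\max(n_a,n_b)\ge1$, and let $U$ be the largest speed or overhead. All numbers are given in binary.

For an integer $L\ge0$, let $F(L)$ be the set of *task-combinations* $(a,b)$ such that $a$ A-jobs and $b$ B-jobs can be finished within $L$ time units. This set need not be closed downwards, because a B-job can save time by splitting a long A-batch. Cao and Jin prove that it still meets every axis-parallel line in an interval. This gives their $O(n^2p\log n)$ algorithm, which is exponential in the length of the input.

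Their theorem suggests the question of this paper. *When does $F(L)$ contain all lattice points of its convex hull, and can convexity then replace the dynamic program?*

The answer depends on the ratio of overhead to speed. Put
$$\theta=2^\gamma-2,\qquad e_v=(t_v^A-\theta k_v^A)^++(t_v^B-\theta k_v^B)^+,\qquad E=\max_v e_v,$$
where $x^+=\max(x,0)$. We call $e_v$ the *excess* of machine $v$. It vanishes exactly when, for both types, two batches of one job take no longer than one batch of two jobs.

If $E=0$, then $F(L)$ contains all lattice points of its convex hull, and we find an optimal schedule in $p\cdot\log^{O(1)}(pnU)$ time. This covers all instances without overheads, and all quadratic instances whose overheads are at most twice the corresponding speeds. For arbitrary overheads, the same algorithm achieves makespan at most $\mathrm{OPT}+E$ (Theorems 2 and 3).

The constant $\theta$ cannot be increased. For every fixed $\rho>\theta$, allowing overheads up to $\rho$ times the speeds destroys convexity and makes the decision problem NP-complete (Theorem 4). In particular, for $0<\rho\le2$ the quadratic case is polynomial while the linear case is NP-complete.

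We also determine two limits of the interval theorem for $\gamma=2$. With arbitrary overheads, it extends to all lines of positive slope (Theorem 5). With a third job type, it fails even without overheads: any finite nonempty set of nonnegative integers can take the place of the interval (Theorem 6).

### 1.1 Related works

The closest work is [1], from which we take the model and the binary search on $L$. Lemma 2 of [1] shows that the cost of splitting a fixed number of jobs is convex in the number of batches. We use convexity in both numbers jointly. We know of no earlier algorithm for this model that is polynomial in the binary input length, even without overheads.

Scheduling with job counts in binary is called high-multiplicity scheduling. For linear processing times on identical machines, McCormick, Smallwood and Spieksma [2] gave a polynomial algorithm for two job types. Goemans and Rothvoss [3] extended this to any fixed number of types, and Koana and Kumabe [4] proved fixed-parameter tractability. Jansen, Ohnesorge and Schumacher [5] allow convex costs and several bin types, with running time exponential in the number of bin types. In our setting all $p$ machines may be different. For such unrelated machines, Koutecký and Zink [6] proved NP-hardness with four job types. They also gave an algorithm that, for a fixed number of types, is polynomial in $\log n$ and in the largest processing time. The linear case of our algorithm is polynomial for two types with all numbers in binary.

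The use of planar integer hulls goes back to [2]. Chen, Wong and Zhang [7] recently applied it to fair division of two item types among different agents. Oda [8] asked when the lattice points of a Minkowski sum are sums of lattice points of the summands. This fails for general polygons; see [9] for a sufficient condition.

We use two standard ideas. Placing all but one summand at vertices is in the spirit of the Shapley–Folkman lemma [10]. Searching for a common slope is the usual method for separable resource allocation [11].

Section 2 studies a single machine. Section 3 proves the convexity theorem and gives the algorithm. Section 4 treats overheads above the threshold and a third job type.

## 2 The one machine case

Fix a machine $v$ and let $S_v(L)$ be the set of task-combinations that it can finish within $L$ time units. For a positive integer $N$, to be chosen later, define the lattice polygon
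$$P_v=\operatorname{conv}\big(S_v(L)\cap[0,N]^2\big).$$
It may degenerate to a segment or a point. By *column $a$* of a planar set we mean its points with first coordinate $a$.

**Theorem 1.** *Every lattice point of $P_v$ belongs to $S_v(L+e_v)$.*

For the proof we record the numbers of batches as two extra coordinates. We omit the index $v$ from the batch times.

**Definition 1.** For an integer $q\ge1$, let
$$\ell_q^A(a,s)=s\,c^A(q)+(a-qs)\big(c^A(q+1)-c^A(q)\big),\qquad g^A(a,s)=\max_{1\le q\le N}\ell_q^A(a,s).$$
Define $\ell_q^B$ and $g^B$ in the same way. Let $K_v(L)$ be the set of real $(a,b,s,r)$ with
$$0\le s\le a\le\min(N,Ns),\qquad 0\le r\le b\le\min(N,Nr),\qquad |s-r|\le1,$$
$$g^A(a,s)+g^B(b,r)\le L.$$

Each $\ell_q^A$ and $\ell_q^B$ is a linear form, so $K_v(L)$ is a polytope.

**Lemma 1.** *An integer point $(a,b,s,r)$ with $a,b\le N$ lies in $K_v(L)$ if and only if machine $v$ can finish $(a,b)$ within $L$ using exactly $s$ A-batches and $r$ B-batches.*

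*Proof.* For $a,b\le N$, the first three conditions say exactly that a sequence with these numbers of jobs and nonempty batches exists. Since $c^A$ is convex, for all integers $x,q\ge1$ we have
$$c^A(x)\ge c^A(q)+(x-q)\big(c^A(q+1)-c^A(q)\big),$$
with equality for $x\in\{q,q+1\}$. Summing over the batches shows that $a$ A-jobs in $s$ batches take at least $g^A(a,s)$.

If $s\ge1$, an even split has batch lengths in $\{q,q+1\}$ for $q=\lfloor a/s\rfloor\in[1,N]$, so it attains this bound. If $s=0$, both the time and the bound are zero. The same holds for B-jobs. ∎

**Lemma 2.** *For every $q\ge1$, the coefficient of $s$ in $\ell_q^A$ is at most $t_v^A-\theta k_v^A$. The analogous bound holds for $\ell_q^B$.*

*Proof.* The coefficient is $d_q=(q+1)c^A(q)-q\,c^A(q+1)$. By convexity,
$$d_q-d_{q+1}=(q+1)\big(c^A(q)-2c^A(q+1)+c^A(q+2)\big)\ge0.$$
Hence $d_q\le d_1=2c^A(1)-c^A(2)=t_v^A-\theta k_v^A$. ∎

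*Proof of Theorem 1.* By Lemma 1, each vertex of $P_v$ is the projection of a point of $K_v(L)$. By convexity, so is every point of $P_v$. Let $(a,b)$ be a lattice point of $P_v$, and choose real $s,r$ with $(a,b,s,r)\in K_v(L)$.

Replace $s,r$ by $\lceil s\rceil,\lceil r\rceil$. As $a$ and $b$ are integers, the first three conditions of Definition 1 still hold. By Lemma 2, $g^A+g^B$ grows by at most $e_v$. The new point is therefore an integer point of $K_v(L+e_v)$, and Lemma 1 applies. ∎

### 2.1 More properties of $S_v$

Although $S_v(L)$ need not be closed downwards, some deletions are always safe.

**Lemma 3.** *Let $(a,b)\in S_v(L)$.*

1. *For each integer $a'\in[0,a]$, there is $b'\le b$ with $(a',b')\in S_v(L)$.*
2. *If $b>a$, then $(a,b-1)\in S_v(L)$.*
3. *If $a\ge1$ and $(a,b-1)\notin S_v(L)$, then every sequence finishing $(a,b)$ within $L$ has exactly $b+1$ A-batches and $b$ B-batches.*

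*Proof.* For claim 1, take a prefix of the sequence.

A B-job that is first, last, or adjacent to another B-job can be deleted without increasing the time, since the deletion only shortens a batch or removes an end batch. So if $(a,b-1)\notin S_v(L)$, every B-job lies directly between two A-jobs. This gives claim 3. It also rules out $b>a$, which gives claim 2. ∎

**Lemma 4.** *Let $a$ be an integer, and suppose that column $a$ of $P_v$ is the segment from $(a,y')$ to $(a,y)$, where $y'\le y$. Then*

1. *$(a,\lfloor y\rfloor)\in S_v(L+e_v)$;*
2. *$(a,\lceil y'\rceil)\in S_v(L)$.*

*Proof.* Some vertex of $P_v$ has first coordinate at least $a$. By Lemma 3.1, column $a$ of $S_v(L)\cap[0,N]^2$ is nonempty. Let $(a,\beta)$ be its lowest point. Then
$$y'\le\lceil y'\rceil\le\beta\le\lfloor y\rfloor\le y.$$
Thus $(a,\lfloor y\rfloor)\in P_v$, and claim 1 follows from Theorem 1.

Claim 2 is clear for $a=0$, so let $a\ge1$. Consider the convex set
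$$C=\{(x,w):(x,w,w+1,w)\in K_v(L)\}.$$
By Lemma 1, its lattice points lie in $S_v(L)$. By Lemmas 3.3 and 1, it contains the lowest point of every nonempty column $x\ge1$ of $S_v(L)\cap[0,N]^2$.

Since some A-batch fits within $L$, the point $(1,0)$ is one of these lowest points. The part of the lower boundary of $P_v$ with first coordinate at least $1$ starts at $(1,0)$, and all its corners are such lowest points. Hence $(a,y')\in C$. Also $(a,\beta)\in C$, so $(a,\lceil y'\rceil)\in C$. ∎

The next lemma shows what a small positive excess can do.

**Lemma 5.** *Let $\gamma\ge2$, let $q,\alpha$ be coprime positive integers, and put $h=2^\gamma-1$. One can construct in polynomial time a machine with $t^A=0$ and $t^B/k^B<\theta+hq/\alpha$, positive integers $L,\Lambda$, and a lattice point $z$ with the following property. Every task-combination that the machine can finish within $L$ satisfies $a+\alpha b\le\Lambda$, and those with equality are exactly*
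$$z\qquad\text{and}\qquad z+q(-\alpha,1).$$

*Proof.* Put $\sigma=\gamma q^{\gamma-1}$ and $\tau=(\gamma-1)q^\gamma$. Choose
$$k^A=h,\qquad t^A=0,\qquad k^B=\sigma\alpha,\qquad t^B=\theta\sigma\alpha+h\tau.$$
Then $t^B/k^B=\theta+h\tau/(\sigma\alpha)<\theta+hq/\alpha$. Further, let
$$m=q+2\alpha,\qquad \Lambda=q(m+1)+\alpha m,\qquad L=h(\sigma\Lambda-\tau)>0.$$

The tangent to $x^\gamma$ at $q$ gives $x^\gamma\ge\sigma x-\tau$. The chord between $1$ and $2$ gives $x^\gamma+\theta\ge hx$ for integers $x\ge1$. By strict convexity,
$$c^A(x)\ge h(\sigma x-\tau),\qquad\text{with equality exactly for }x=q,$$
$$c^B(x)\ge h(\sigma\alpha x+\tau),\qquad\text{with equality exactly for }x\in\{1,2\}.$$
A sequence with $s$ A-batches and $r$ B-batches has $r\ge s-1$. Its time is therefore at least
$$h\big(\sigma(a+\alpha b)+\tau(r-s)\big)\ge h\big(\sigma(a+\alpha b)-\tau\big).$$
So finishing within $L$ requires $a+\alpha b\le\Lambda$.

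Now let $a+\alpha b=\Lambda$. The machine can finish $(a,b)$ within $L$ if and only if some sequence makes all these inequalities tight. Equivalently, there is an integer $r\ge0$ with
$$a=q(r+1)\qquad\text{and}\qquad r\le b\le2r.$$
Substituting in $a+\alpha b=\Lambda$ gives $q(m-r)=\alpha(b-m)$. By coprimality, $b=m+jq$ and $r=m-j\alpha$ for an integer $j$.

The condition $r\le b$ means $j\ge0$. The condition $b\le2r$ means $j(q+2\alpha)\le m$, that is, $j\le1$. The two values of $j$ give $z=(q(m+1),m)$ and $z+q(-\alpha,1)$. ∎

For example, take $\gamma=2$, $q=2$, $\alpha=3$, and divide all times by $3$. The machine has $k^A=1$, $t^A=0$, $k^B=4$ and $t^B=12$. Within $164$ time units it can finish $(18,8)$ and $(12,10)$, but not their midpoint $(15,9)$.

## 3 Multiple machines case

The set $F(L)$ is the sumset $S_1(L)+\dots+S_p(L)$. Write $P=P_1+\dots+P_p$.

**Theorem 2.** *Every lattice point of $\operatorname{conv}F(L)$ has a schedule in which some machine $u$ finishes within $L+e_u$ and all other machines finish within $L$. In particular, if $E=0$, then*
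$$F(L)=\operatorname{conv}F(L)\cap\mathbb Z^2.$$

**Theorem 3.** *A schedule with makespan at most $\mathrm{OPT}+E$ can be computed deterministically in $p\cdot\log^{O(1)}(pnU)$ time. If $E=0$, it is optimal.*

A schedule is reported as one tuple $(a,b,s,r)$ per machine, with the jobs of each type split evenly among its batches.

### 3.1 Algorithm

The algorithm computes a single point on the boundary of $P$, in the following form.

**Definition 2.** A *top decomposition* of an integer column $a$ of $P$ is a list of points $(a_v,y_v)\in P_v$ such that:

- their sum is the highest point of column $a$ of $P$;
- each $a_v$ is an integer, and $(a_v,y_v)$ is the highest point of column $a_v$ of $P_v$;
- for all but at most one $v$, the point $(a_v,y_v)$ is a vertex of $P_v$.

A *bottom decomposition* is defined with "lowest" in place of "highest".

We prove the next two lemmas in Section 3.2.

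**Lemma 6.** *Every nonempty integer column of $P$ has a top and a bottom decomposition. Given an integer $a\in[0,pN]$, one can find a top decomposition, or report that column $a$ is empty, in $p\cdot\log^{O(1)}(pNU+L)$ time.*

**Lemma 7.** *Let $0\le a\le b$ be integers, and suppose that $P$ contains a point $(a,y)$ with $y\ge b$. Then $(a,b)$ has a schedule in which some machine $u$ finishes within $L+e_u$ and all others finish within $L$. It can be found within the time bound of Lemma 6.*

*Proof of Theorem 3.* By symmetry, assume $n_a\le n_b$, and set $N=n$. Call $L$ *acceptable* if $P$ contains a point $(n_a,y)$ with $y\ge n_b$. Lemma 6 tests this property, and the property is preserved when $L$ increases.

The integer OPT is acceptable, because an optimal schedule gives each machine a task-combination in $[0,n]^2$. Also $\mathrm{OPT}\le2U(n^\gamma+1)$. Binary search thus finds the least acceptable integer $L^*\le\mathrm{OPT}$ with $O(\log(2nU))$ tests. Lemma 7 then gives a schedule with makespan at most $L^*+E$. ∎

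### 3.2 Proof of the lemmas and of Theorem 2

We use Lenstra's theorem [12] in the oracle form of Grötschel, Lovász and Schrijver [13, Section 6.7]:

> Fix the dimension. Suppose a polytope is defined by inequalities of encoding length at most $\varphi$ and has a polynomial-time separation algorithm. Then one can maximize a rational linear function over its integer points, or report that there are none, in time polynomial in $\varphi$ and the encoding length of the function.

This applies to $K_v(L)\subseteq\mathbb R^4$, whose inequalities have encoding length $O(\log(2NU+L))$. To separate a rational point, first check the first three conditions of Definition 1. Suppose they hold. If $s>0$, then $\ell_q^A(a,s)/s$ is the value at $a/s$ of the line through $(q,c^A(q))$ and $(q+1,c^A(q+1))$. By convexity, it is largest for $q=\lfloor a/s\rfloor$. If $s=0$, then $a=0$ and every $q$ gives zero. The same holds for B, so only one further inequality has to be checked.

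By Lemma 1, we can therefore maximize a linear function over $S_v(L)\cap[0,N]^2$ in time polynomial in the encoding lengths.

*Proof of Lemma 6.* Every non-vertical edge of every $P_v$ has a rational slope with denominator at most $N$. Two different such slopes differ by at least $1/N^2$.

Let $D$ be the least power of two exceeding $N^2$. Call the odd multiples of $1/(2D)$ in $(-N-1,N+1)$ *grid values*. No grid value is the slope of an edge. At most one number between two consecutive grid values is the slope of an edge of some $P_v$.

For a grid value $\mu$, the function $y-\mu x$ thus has a unique maximizer $z_v(\mu)$ on $P_v$. It is a vertex, and we can compute it as explained above. Let $X(\mu)$ be the sum of the first coordinates of $z_1(\mu),\dots,z_p(\mu)$.

The largest grid value exceeds $N$, so there $X=0$. The smallest is below $-N$, so there each $z_v(\mu)$ is a rightmost point of $P_v$. If $X<a$ at this value, column $a$ is empty. Otherwise, $O(\log(2N))$ steps of binary search give consecutive grid values $\mu<\mu'$ with
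$$X(\mu')\le a\le X(\mu).$$

Let $\lambda$ be the edge slope in $[\mu,\mu']$ if there is one, and let $\lambda=\mu$ otherwise. The maximizer on a polygon changes only when the parameter crosses the slope of an edge. Hence, for every $v$, the whole segment from $z_v(\mu')$ to $z_v(\mu)$ maximizes $y-\lambda x$ on $P_v$.

Start with all machines at $z_v(\mu')$. Move them along their segments, one machine after another, and stop when the first coordinates sum to $a$. This step does not require knowing $\lambda$. At most one machine stops away from a vertex, and its first coordinate is an integer because all the others are.

Each resulting point maximizes $y-\lambda x$ on $P_v$, so their sum maximizes it on $P$. These points and their sum are therefore highest in their columns, and we have a top decomposition. In total we solve $O(p\log(2N))$ integer programs in dimension four.

Replacing $y$ by $-y$ in the objective gives a bottom decomposition. ∎

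*Proof of Lemma 7.* Take a top decomposition $(a_v,y_v)$ of column $a$, in which all points except possibly that of machine $u$ are vertices. Put $b_v=\lfloor y_v\rfloor$. For $v\ne u$ we have $(a_v,b_v)\in S_v(L)$. By Lemma 4.1, $(a_u,b_u)\in S_u(L+e_u)$. Since only $y_u$ can be fractional,
$$\sum_v b_v=\Big\lfloor\sum_v y_v\Big\rfloor\ge b.$$

By Lemma 3.2, each $b_v$ can be lowered to any integer between $\min(a_v,b_v)$ and $b_v$ without violating that machine's time bound. Moreover,
$$\sum_v\min(a_v,b_v)\le a\le b.$$
One pass over the machines therefore brings the total down to exactly $b$. One more integer program per machine finds its numbers of batches. ∎

*Proof of Theorem 2.* Take $N=L+1$. Every job takes at least one time unit, so $S_v(L)\subseteq[0,N]^2$ and $P=\operatorname{conv}F(L)$. Let $(a,b)$ be a lattice point of $P$. Exchanging the types if necessary, assume $a\le b$, and apply Lemma 7. ∎

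## 4 Beyond the threshold

**Theorem 4.** *Fix $\rho>\theta$, and consider instances with $t_v^A\le\rho k_v^A$ and $t_v^B\le\rho k_v^B$ for all $v$. Deciding whether $\mathrm{OPT}\le L$ is NP-complete. Moreover, there is such an instance with one machine in which $F(L)$ misses a lattice point of its convex hull.*

Together with Theorems 2 and 3, this shows that $\rho=\theta$ is the exact boundary for convexity and, unless P = NP, for polynomial solvability. The hardness is weak, in accordance with the pseudo-polynomial algorithm of [1].

*Proof.* The tuples $(a,b,s,r)$ of the machines form a certificate, so the problem is in NP. We prove the other claims here for $\gamma\ge2$, and in Section 4.1 for $\gamma=1$.

We reduce from Subset Sum [14]. Given positive integers $w_1,\dots,w_p$ and an integer $W$ with $0\le W\le\sum_v w_v$, the question is whether some subset sums to $W$. Fix an integer $R\ge(2^\gamma-1)/(\rho-\theta)$ and put
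$$\alpha=1+R\prod_v w_v.$$
Then $\alpha$ is coprime to each $w_v$.

Apply Lemma 5 with $q=w_v$ to obtain machine $v$ together with $L_v$, $\Lambda_v$ and $z_v$. Its ratios of overhead to speed are at most $\rho$. Multiply its four parameters by $\prod_{u\ne v}L_u$. This preserves the ratios and gives all machines the common time bound $L=\prod_uL_u$. Finally, set
$$(n_a,n_b)=\sum_v z_v+W(-\alpha,1).$$
This point is nonnegative, since it lies between $\sum_vz_v$ and $\sum_v\big(z_v+w_v(-\alpha,1)\big)$. All numbers have polynomial length.

We have $n_a+\alpha n_b=\sum_v\Lambda_v$. In any schedule with makespan at most $L$, every machine must therefore attain equality in Lemma 5. So machine $v$ receives either $z_v$ or $z_v+w_v(-\alpha,1)$, and both are feasible. Such a schedule exists exactly when some subset of the $w_v$ sums to $W$.

For the last claim, take $p=1$ and $w_1=2$. The lattice point $z_1+(-\alpha,1)$ is infeasible, although it is the midpoint of two feasible points. ∎

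### 4.1 The linear case

For $\gamma=1$ we have $\theta=0$. Choose an integer $R\ge1/\rho$. For a given $q$, take a machine with
$$k^A=k^B=R,\qquad t^A=t^B=1,$$
and the time bound $Rq+1$. A sequence takes $R(a+b)$ plus its number of batches. Hence every feasible task-combination has $a+b\le q$, with equality exactly at $(q,0)$ and $(0,q)$.

This is the property in Lemma 5 with $\alpha=1$, $\Lambda=q$ and $z=(q,0)$. Using these machines in the reduction above completes the proof of Theorem 4. ∎

Without overheads, the linear case is ordinary makespan minimization on unrelated machines with two job types. Theorem 3 solves it in polynomial time with all numbers in binary.

### 4.2 Lines of nonnegative slope

The gaps constructed above lie on lines of negative slope. In the quadratic case, no other line can have a gap. To show this we use the following result.

> **Interval theorem** [1, Theorem 3]. Let $\gamma=2$. For arbitrary overheads and fixed $a$ and $L$, the integers $b$ with $(a,b)\in F(L)$ are consecutive.

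**Theorem 5.** *Let $\gamma=2$, with arbitrary overheads. A lattice point $z$ lies in $F(L)$ if and only if $z\in\operatorname{conv}F(L)$ and $z\le z'$ coordinatewise for some $z'\in F(L)$. Consequently, on every vertical line and every line of nonnegative slope, the lattice points of $F(L)$ are consecutive.*

*Proof.* Necessity is clear. For sufficiency, write $z=(a,b)$ and take $N=L+1$, so that $P=\operatorname{conv}F(L)$.

Start with a schedule for $z'$. Repeatedly delete the last job of some machine until one coordinate agrees with $z$. By the symmetry between the types, we may assume that this gives $(a,b')\in F(L)$ with $b'\ge b$.

Next take a bottom decomposition $(a_v,y_v)$ of column $a$ of $P$. Since $z\in P$, we have $\sum_vy_v\le b$. By Lemma 4.2, $(a_v,\lceil y_v\rceil)\in S_v(L)$ for every $v$. At most one $y_v$ is fractional, so
$$b''=\sum_v\lceil y_v\rceil=\Big\lceil\sum_vy_v\Big\rceil\le b.$$
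Both $(a,b'')$ and $(a,b')$ are feasible, and the interval theorem gives $z\in F(L)$.

Finally, two points on a vertical line or a line of nonnegative slope are comparable. If both are feasible, every lattice point between them lies in $\operatorname{conv}F(L)$ and below the larger one, so it is feasible too. ∎

### 4.3 Three types of jobs

We now add a third type C, with its own speed on each machine. Batches are still maximal runs of one type.

**Theorem 6.** *Let $\gamma=2$. Given nonnegative integers $\beta_1,\dots,\beta_p$ and an integer $m\in[1,p]$, one can construct in polynomial time $p$ machines without overheads and integers $n_a,n_c,L$ with the following property. The combination $(n_a,b,n_c)$ can be finished within $L$ if and only if*
$$b=\sum_{v\in I}\beta_v\quad\text{for some }I\subseteq\{1,\dots,p\}\text{ with }|I|=m.$$
*Hence every finite nonempty set of nonnegative integers occurs as the set of feasible $b$, and the problem with three types is NP-hard even without overheads.*

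*Proof.* Let
$$M=\prod_v(\beta_v+1),\qquad q_v=\frac{M}{\beta_v+1},\qquad L_v=2q_vM-q_v^2>0.$$
Give machine $v$ the speeds $k_v^A=1$, $k_v^B=q_v^2$, $k_v^C=L_v$ and the time bound $L_v$. As before, scaling makes the time bound common to all machines. Set $n_a=mM$ and $n_c=p-m$.

A machine that receives a C-job has no time for any other job. So exactly $m$ machines receive no C-job.

Suppose such a machine $v$ processes $(a,b)$ with $s\le b+1$ A-batches. Since $x^2\ge2q_vx-q_v^2$, and each B-job costs at least $q_v^2$, its time is at least
$$2q_va-q_v^2s+q_v^2b\ge2q_va-q_v^2.$$
Thus $a\le M$. If $a=M$, all A-batches have length $q_v$ and $s=b+1$, which forces $b=\beta_v$. Conversely, $\beta_v+1$ A-batches of length $q_v$, separated by single B-jobs, take exactly $L_v$.

As $n_a=mM$, each of the $m$ machines must process $(M,\beta_v)$, and any choice of $m$ machines works. This proves the stated property.

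Taking $m=1$ gives an arbitrary finite nonempty set. Taking the $m$ numbers of a Subset Sum instance together with $m$ zeros gives NP-hardness. ∎

## References

1. S. Cao and K. Jin. Scheduling two types of jobs with minimum makespan. arXiv:2406.10467, 2024.
2. S. T. McCormick, S. R. Smallwood and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26(1):31–49, 2001.
3. M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6), 2020.
4. T. Koana and S. Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.
5. K. Jansen, F. Ohnesorge and B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.
6. M. Koutecký and J. Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.
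7. Y. Chen, K. J. Wong and X. Zhang. Maximin share allocations for two types of items. arXiv:2610.19099, 2026.
8. T. Oda. Problems on Minkowski sums of convex lattice polytopes. arXiv:0812.1418, 2008.
9. C. Haase, B. Nill, A. Paffenholz and F. Santos. Lattice points in Minkowski sums. *Electronic Journal of Combinatorics*, 15:N11, 2008.
10. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1):25–38, 1969.
11. T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.
12. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.
13. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
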